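# How Many Discriminators Speed Up GAN Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of a generalized dual discriminator GAN is itself an $f$-divergence, so one discriminator could represent it. We ask whether the second discriminator nevertheless makes training faster, and whether further ones do. We bound the local convergence time of constant-step gradient descent-ascent with $m$ discriminators, optimized over all losses and learning rates. When two matrices describing the generator and the discriminator features commute, the bounds are tight on every instance and for every $m$, up to absolute constants. In that case the number of useful discriminators is exactly two for alternating updates and exactly three for simultaneous updates. Without commutativity, no finite number is enough. In a model with $N$ frequencies on the circle, every single discriminator needs time at least of order $N$, while the original dual discriminator GAN needs $N^{3/4}$. Finally, we determine how unequal the weights of the forward and reverse divergences must be for a given speed-up.

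## I. Introduction

Generative adversarial networks (GANs) [1] train a generator against a discriminator. Dual discriminator GANs (D2 GANs) [2] use two discriminators, one for each direction of the KL-divergence, and larger ensembles have also been tried [3]. Chandana, Srivastava, Kurri and Lalitha [4] extended D2 GANs to $\alpha$-losses and to arbitrary losses. They showed that the objective is a weighted sum of an $f$-divergence and a reverse $f$-divergence, and they reported faster training in experiments. Such a sum is again an $f$-divergence, which an $f$-GAN [5] represents with one discriminator. The objective therefore cannot tell us what the second discriminator is for.

Training near an equilibrium is well studied for one discriminator. Local stability is proved in [6], [7], and rates for simultaneous and alternating gradient descent-ascent (GDA) appear in [8]–[10]. The general bounds of [8], [9] apply to several discriminators if these are treated as one player. However, those bounds on the convergence time are never below that player's condition number, and adding a discriminator cannot reduce this number.

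Several ideas from optimization are related to ours. Aggregated momentum [11] combines buffers with different damping, and PI control of Lagrange multipliers [12] combines a slow response with a fast one. Sarlette [13] showed that one memory slot is worst-case optimal for symmetric linear iterations. The closest result is that of Gürbüzbalaban et al. [14] on momentum with delayed gradients, which corresponds to our special case of orthonormal features (Remark 3).

In this work, we compare the best possible tunings for different numbers of discriminators on the same problem. Our contributions are the following.

- We give upper bounds on the training time with $m$ discriminators that hold for every problem (Theorem 1).
- We prove matching lower bounds on every *aligned* problem, for all losses, learning rates and $m$ (Theorem 2). The gains stop at two discriminators for alternating updates and at three for simultaneous updates.
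- Without alignment, $m+1$ discriminators can beat $m$ by an unbounded factor, for every $m$ (Theorem 3).
- We find the trade-off between training time and the imbalance of the two divergences (Proposition 1).

Section II gives background, and Sections III and IV state the theorems. Section V works out an example, and Section VI discusses the weights. Full proofs are in the Appendix.

## II. Preliminaries

### A. Generalized Dual Discriminator GANs

Let $P_d$ and $P_g$ be the real and generated distributions. For losses $\ell_1,\ell_2:\mathbb R^+\to\mathbb R$ and a weight $c>0$, call

$$c\,\mathbb E_{P_d}[-\ell_1(D(X))]+\mathbb E_{P_g}[\ell_2(D(X))-1]$$

a *forward term*. Exchanging $P_d$ and $P_g$ gives a *reverse term*. The value function of [4] adds a forward term in $(c_1,D_1)$ to a reverse term in $(c_2,D_2)$.

In D2 $\alpha$-GANs, $\ell_j(t)=\frac{\alpha_j}{\alpha_j-1}(1-t^{1-1/\alpha_j})$ with $0<\alpha_1<\alpha_2$. When $P_g=P_d$, the optimal $D_i$ is the constant $c_i^{\alpha_1\alpha_2/(\alpha_2-\alpha_1)}$. The limit $(\alpha_1,\alpha_2)=(1,\infty)$ is the D2 GAN.

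### B. Gradient Descent-Ascent

In GDA, discriminator $i$ ascends with a constant learning rate $\eta_i>0$, and the generator descends with rate $\eta_0>0$. Gradients are exact. In *simultaneous* GDA all players use the current iterate. In *alternating* GDA the discriminators move first and the generator uses their new values. We encode these orders by $\nu=0$ and $\nu=1$, respectively.

Let $\rho$ be the spectral radius of the Jacobian of the update at an equilibrium. If $\rho<1$, nearby iterates converge as $O((\rho+\varepsilon)^t)$ for every $\varepsilon>0$ [8, Theorem 1]. As in [8]–[10], we measure speed through $\rho$, and we call $1/(1-\rho)$ the *training time*.

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

## III. Training Time of Multi-Discriminator GANs

All parameters are finite-dimensional. The generator has law $P_\theta$ with $P_0=P_d$. Each discriminator has its own copy of a network $g_\psi$ with $g_0\equiv0$. We consider

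$$V=\sum_{i=1}^m\Big(\mathbb E_{P_d}[A_i(g_{\psi_i}(X))]+\mathbb E_{P_\theta}[B_i(g_{\psi_i}(X))]\Big),$$

where $A_i,B_i$ are any smooth functions satisfying

$$b_i:=B_i'(0)=-A_i'(0)\ne0,\qquad q_i:=-(A_i+B_i)''(0)>0 .$$

We assume that $V$ is $C^2$ near the origin and can be differentiated under the expectations.

The case $m=1$ includes the vanilla GAN and smooth $f$-GANs. A forward or reverse $\alpha$-loss term is included by writing $D_i=\xi_i(g_{\psi_i})$. Here $\xi_i$ is an output activation, such as a shifted softplus, with $\xi_i'(0)>0$ and with $\xi_i(0)$ equal to the optimal constant.

Define the features $\phi=\nabla_\psi g_\psi|_{\psi=0}$ and the matrices

$$\Sigma=\mathbb E_{P_d}[\phi\phi^\top],\qquad J=\partial_\theta\,\mathbb E_{P_\theta}[\phi]\big|_{\theta=0},\qquad H=J^\top\Sigma^{-1}J .$$

We assume that $\Sigma\succ0$ and that $J$ is injective, and we call $(\Sigma,J)$ a *problem*. Every such pair occurs: take $P_\theta=\mathcal N(J\theta,\Sigma)$ and $g_\psi(x)=\psi^\top x$.

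**Lemma 1.** *Put $w_i=\eta_0\eta_ib_i^2$ and $k_i=\eta_iq_i$. After rescaling the variables, GDA linearized at the origin is*

$$\psi_i^{t+1}=(I-k_i\Sigma)\psi_i^t+\sqrt{w_i}\,J\theta^t,\qquad \theta^{t+1}=\theta^t-\sum_i\sqrt{w_i}\,J^\top\psi_i^{t+\nu}.\tag{1}$$

*For a forward or reverse $\alpha$-loss term,*

$$\gamma_i:=\frac{b_i^2}{q_i}=\frac{\alpha_1\alpha_2}{\alpha_2-\alpha_1}\,c_i^{\alpha_1(\alpha_2-1)/(\alpha_2-\alpha_1)}.\tag{2}$$

*Hence, for fixed $\alpha_1<\alpha_2$ with $\alpha_2\ne1$, all positive $(w_i,k_i)_{i\le m}$ arise from suitable weights and learning rates.*

*Proof Sketch.* Compute the Hessian of $V$ at the origin. See Appendix A. ∎

**Remark 1.** For D2 GAN terms with $\xi_i'(0)=1$, a common learning rate $\eta$ gives $w_i=\eta^2$ and $k_i=\eta/c_i$. All our upper bounds use equal $w_i$. They are therefore attained by the original D2 GAN losses with one learning rate shared by all players.

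Let $T_m^{\rm sim}$ and $T_m^{\rm alt}$ be the infima of the training time over all systems (1) with $\rho<1$ and at most $m$ discriminators. Scaling $\Sigma$ or $J$ does not change them, so we normalize $\|\Sigma\|=\|H\|=1$. Put

$$\chi=\|\Sigma^{-1}\|,\qquad \kappa=\|H^{-1}\|,\qquad L=\|J\|^2\le1 .$$

Thus $\chi$ is the condition number of the features, and $\kappa$ is that of the divergence which the generator minimizes.

For $\sigma\ge1/\chi$, let $\Pi_\sigma$ project onto the eigenspaces of $\Sigma$ with eigenvalue strictly below $\sigma$. Define

$$h(\sigma)=\sup\{h\ge0:\ JJ^\top\succeq h\,\Sigma\Pi_\sigma\}\in[0,\infty].$$

This measures how strongly the generator moves the features of small variance. Note that $h(1/\chi)=\infty$. With infima over $\sigma\ge1/\chi$, set

$$\begin{aligned}
\tau_1^{\rm sim}&=\chi+\kappa,\\
\tau_2^{\rm sim}&=\chi+\inf_\sigma\Big(\sqrt{\kappa/\sigma}+1/h(\sigma)\Big),\\
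\tau_m^{\rm sim}&=\chi+\inf_\sigma\Big(\sqrt{\kappa/\sigma}+\sqrt{\chi/h(\sigma)}\Big)&&(m\ge3),\\
\tau_1^{\rm alt}&=\chi+\sqrt{L\kappa\chi},\\
\tau_m^{\rm alt}&=\chi+\sqrt L\,\inf_\sigma\Big(\sqrt{\kappa/\sigma}+\sqrt{\chi/h(\sigma)}\Big)&&(m\ge2).
\end{aligned}\tag{3}$$

**Theorem 1.** *For every problem, every $m$ and both update orders, $T_m\lesssim\tau_m$.*

*Proof Sketch.* Each discriminator has its own task. A slow one accumulates the weak signal from poorly determined generator directions. A faster one damps the oscillations that the slow one leaves on features of variance below $\sigma$. Simultaneous updates also need a discriminator running at full speed, to offset their one-step delay. See Appendix B. ∎

Call a problem *aligned* if $\Sigma$ commutes with $JJ^\top$. This holds for any generator when the features are orthonormal, and for translation-invariant models such as that of Section V.

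**Theorem 2.** *For every aligned problem, every $m$ and both update orders, $T_m\asymp\tau_m$. In particular,*

$$\inf_m T_m^{\rm alt}\asymp T_2^{\rm alt}\qquad\text{and}\qquad \inf_m T_m^{\rm sim}\asymp T_3^{\rm sim}.$$

*Proof Sketch.* Two slow discriminators trap a slow eigenvalue between their rates, so at most one can be slow. Stability limits $\sum_iw_i$. Rouché's theorem then limits the damping that all the others can supply together. See Appendix C. ∎

**Remark 2.** Section V shows that the numbers two and three cannot be lowered. The lower bounds for $m=1$ cover every loss, including the $f$-GAN whose divergence equals that of a given dual discriminator GAN.

**Remark 3.** Taking $\sigma=1/\chi$ gives $T_2^{\rm sim}\lesssim\chi+\sqrt{\kappa\chi}$ on every problem. For $\Sigma=I$ we get $T_1^{\rm sim}\asymp\kappa$ and $T_2^{\rm sim}\asymp\sqrt\kappa$. This special case is essentially a result of [14] in another form. Indeed, (1) is then heavy ball with a one-step gradient delay if $m=1$, and their delayed generalized momentum method if $m=2$ and $k_2=1$. The gain from a third discriminator, and any gain under alternating updates, appear only for large $\chi$.

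## IV. Problems That Are Not Aligned

Wang and Chizat [15] observed that, in a game without alignment, coupling can carry damping from one direction to another. We use this effect to show that Theorem 2 needs its hypothesis.

**Theorem 3.** *For every $m\ge1$ there is a sequence of problems, of fixed dimension $2m+3$, along which $T_m/T_{m+1}\to\infty$ for both update orders.*

*Proof Sketch.* Three aligned directions force one discriminator to be slow. We add $m$ oscillators with widely separated frequencies, each weakly coupled to a feature of small variance. An oscillator is damped well only by a discriminator tuned to its frequency, and no discriminator can be tuned to two of them. See Appendix D. ∎

## V. Example: Learning a Distribution on the Circle

Let the data and the latent variable $U$ be uniform on $\mathbb R/2\pi\mathbb Z$. Take

$$G_\theta(U)=U+\sqrt2\sum_{j=1}^N\theta_j\sin jU,\qquad g_\psi(x)=\sqrt2\sum_{j=1}^N\psi^{(j)}j^{-1/3}\cos jx .$$

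Then $\Sigma=\operatorname{diag}(j^{-2/3})$ and $J=-\operatorname{diag}(j^{2/3})$, so the problem is aligned. After normalization,

$$H=\operatorname{diag}(j^2/N^2),\qquad \kappa=N^2,\qquad \chi=N^{2/3},\qquad L=N^{-2/3}.$$

For $\sigma=t^{-2/3}$ with $0<t<N$, we have $\sqrt{\kappa/\sigma}=Nt^{1/3}$ and $h(\sigma)\asymp(1+t)^2/N^2$. The best choice in (3) is $t\asymp N^{3/7}$ for $\tau_2^{\rm sim}$ and $t\asymp N^{1/4}$ for the other infima. Theorem 2 gives the following orders of the optimal training time.

| Updates | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Simultaneous | $N^2$ | $N^{8/7}$ | $N^{13/12}$ |
| Alternating | $N$ | $N^{3/4}$ | $N^{3/4}$ |

The time $N^{3/4}$ is attained by the D2 GAN of Remark 1 with $c_1/c_2=\sqrt N$. Its two discriminators together have condition number $N^{7/6}$, so the bounds of [8], [9] cannot give this rate.

The linearized game with one discriminator is also the Lagrangian of a quadratic program with linear constraints. The worst-case optimal accelerated method for such programs [16] has a guarantee of order $\sqrt\chi\,\operatorname{cond}(J)=N$ products with $J$ and $J^\top$ per digit of accuracy. On this instance, plain GDA with two discriminators improves on that guarantee.

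## VI. Discussion

After local maximization over $\psi_i$, the $i$th term of $V$ has Hessian $\gamma_iH$ in $\theta$. Near the equilibrium, $c_1$ and $c_2$ therefore only rescale the divergence. They matter much more for the dynamics. For $R\ge1$, let $T_{2,R}$ be the optimal training time with two discriminators subject to $1/R\le\gamma_1/\gamma_2\le R$.

**Proposition 1.** *On every aligned problem,*

$$T_{2,R}^{\rm sim}\asymp T_2^{\rm sim}+\frac\kappa R,\qquad T_{2,R}^{\rm alt}\asymp T_2^{\rm alt}+\sqrt{\frac{L\kappa\chi}{R}} .$$

The proof is in Appendix E. In particular, $T_{2,1}\asymp T_1$. By (2), a D2 $\alpha$-GAN with $c_1=c_2$ or with $\alpha_2=1$ gains at most a constant factor over one discriminator on aligned problems. The hyperparameters reported in [4] have $R=150^{1/5}<3$, so we do not claim that this mechanism explains those experiments.

Our results are local, assume exact gradients and a common architecture, and have unoptimized constants. We leave open how much of the gain survives gradient noise.

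## Appendix

Throughout, $k_1\le\dots\le k_m$ and $W=\sum_iw_i$. Eigenvalues of (1) are written $z=1+\lambda$, and $z^\nu$ means $1+\nu\lambda$. We write $\langle u,v\rangle=u^*v$ and $|v|_M^2=v^*Mv$.

### A. Proof of Lemma 1

The function $V(\theta,0)$ is constant, and $\nabla_{\psi_i}V(\theta,0)=b_i(\mathbb E_{P_\theta}\phi-\mathbb E_{P_d}\phi)$. Since $(A_i+B_i)'(0)=0$, we have $\nabla_{\psi_i}^2V(0,0)=-q_i\Sigma$. The origin is therefore stationary, and the quadratic part of $V$ is

$$\sum_i\Big(b_i\psi_i^\top J\theta-\tfrac12q_i\psi_i^\top\Sigma\psi_i\Big).$$

In the variables $\theta/\sqrt{\eta_0}$ and $\operatorname{sgn}(b_i)\psi_i/\sqrt{\eta_i}$, GDA on this form is (1).

For an $\alpha$-loss term, put $t=\xi_i(0)$, so that $c_it^{-1/\alpha_1}=t^{-1/\alpha_2}$. For both forward and reverse terms, differentiation gives

$$|b_i|=t^{-1/\alpha_2}\xi_i'(0),\qquad q_i=\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)t^{-1-1/\alpha_2}\xi_i'(0)^2 .$$

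This proves (2). To realize given $(w_i,k_i)$, take $\eta_0=1$, choose $c_i$ so that $\gamma_i=w_i/k_i$, and set $\eta_i=k_i/q_i$. ∎

### B. Proof of Theorem 1

Put $\epsilon=1/(9m)$. Call a tuning *standard* if every $w_i$ equals $w:=\epsilon^3L^{-\nu}$ and $k_m\le\epsilon$, with $k_m=\epsilon$ when $\nu=0$.

**Lemma 2.** *Suppose that a standard tuning satisfies, for some $\sigma\ge1/\chi$,*

$$0<r\le\min\Big\{k_1\sigma,\ \frac{w}{\kappa k_1},\ \frac{k_2}\chi,\ \frac{w\,h(\sigma)}{k_2}\Big\}.\tag{4}$$

*For $m=1$, take $\sigma=1/\chi$ and omit the last two entries. Then $\rho\le1-r/(100m)$.*

*Proof.* As in [6], [8], we treat real and nonreal eigenvalues separately. Take an eigenvector and put $y=\sqrt wJ\theta$ and $u=\sum_i\psi_i$. Then

$$(\lambda+k_i\Sigma)\psi_i=y\ \text{ for all }i,\qquad \lambda\theta=-z^\nu\sqrt w\,J^\top u.\tag{5}$$

Since $J$ is injective, the $\psi_i$ are not all zero. Normalize $\sum_i|\psi_i|^2=1$, and set

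$$\bar k=\sum_ik_i|\psi_i|_\Sigma^2\le\tfrac19,\qquad \beta=w|J^\top u|^2\le m\epsilon^3\le\tfrac19 .$$

Pairing the first equations of (5) with $\psi_i$ and summing gives $\lambda+\bar k=\langle u,y\rangle$. Multiplying by $\lambda$ yields

$$\lambda^2+(\bar k+\nu\beta)\lambda+\beta=0.\tag{6}$$

If $\lambda=-x$ is real, (6) gives $0\le x\le2/9$. Moreover, $\langle u,y\rangle=xz^{-\nu}|\theta|^2$ by (5), so

$$\bar k\le x(1+2|\theta|^2).\tag{7}$$

*Step 1: if $\lambda$ is not real, then $|z|^2\le1-\bar k/2$.* By (6), $|\lambda|^2=\beta$ and $|z|^2=1-\bar k+(1-\nu)\beta$. It remains to show that $\beta\le\bar k/2$ when $\nu=0$.

If $(\operatorname{Im}\lambda)^2<\beta/2$, then $\beta<2(\operatorname{Re}\lambda)^2=\bar k^2/2$, which suffices. Otherwise, the inequalities $|y|\ge|\operatorname{Im}\lambda|\,|\psi_i|$ give $\beta\le2m|y|^2$. By (5) we have $|\theta|=1$, so $|y|_{\Sigma^{-1}}^2=w|\theta|_H^2\le w$. Hence

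$$|y|^2=\langle y,(\lambda+\epsilon\Sigma)\psi_m\rangle\le\big(\sqrt{\beta w}+\epsilon|y|\big)|\psi_m|_\Sigma\le\big(\sqrt{2mw}+\epsilon\big)|y|\sqrt{\bar k/\epsilon}.$$

Since $\sqrt{2mw}\le\epsilon/2$, we get $|y|^2\le\frac94\epsilon\bar k$. Thus $\beta\le\frac92m\epsilon\bar k=\bar k/2$.

Note that (5)–(7) and Step 1 hold for any standard tuning, without (4).

*Step 2: $\bar k>r/(25m)$ for every eigenvector.* Suppose not. Write $\Pi=\Pi_\sigma$ and $v=\Pi\psi_1$. The first and third entries of (4) give

$$1-|v|^2=|(I-\Pi)\psi_1|^2+\sum_{i\ge2}|\psi_i|^2\le\frac{\bar k}r\le\frac1{25m}.$$

In particular $\Pi\ne0$, so $m\ge2$. Also $|\Pi u-v|\le1/5$ and $|\psi_2|\le1/5$. Therefore

$$|\Pi u|\ge\tfrac12,\qquad|\langle\Pi u,\psi_1-\psi_2\rangle|\ge\tfrac{24}{25}-\tfrac25-\tfrac1{25}>\tfrac12 .$$

The definition of $h(\sigma)$ and the last two entries of (4) give

$$\beta\ge w\,h(\sigma)|\Pi u|_\Sigma^2\ge rk_2|\Pi u|_\Sigma^2\ge r^2/4 .$$

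It follows that $\bar k+\nu\beta<2\sqrt\beta$. By (6), $\lambda$ is not real and $|\lambda|=\sqrt\beta$.

From (5), $\lambda(\psi_1-\psi_2)=\Sigma(k_2\psi_2-k_1\psi_1)$. Pairing with $\Pi u$ and applying Cauchy–Schwarz gives

$$\frac{\sqrt\beta}2\le|\Pi u|_\Sigma\sqrt{2k_2\bar k}\le\sqrt{\frac{2\beta\bar k}r}\le\frac{\sqrt\beta}5,$$

a contradiction. Steps 1 and 2 show that $|z|\le1-r/(100m)$ for nonreal $z$.

*Step 3: if $\lambda=-x$ is real, then $x\ge r/(33m)$.* We may assume $x\le r$. Then $0\preceq k_2\Sigma-xI\preceq k_2\Sigma$. The same holds for $k_1$ on the range of $I-\Pi$. By (5),

$$|\Pi y|_{\Sigma^{-1}}^2\le k_2\bar k,\qquad|(I-\Pi)y|_{\Sigma^{-1}}^2\le k_1\bar k .$$

Let $M=\Sigma^{-1/2}J$. Its pseudoinverse satisfies $M^+M=I$ and $\|M^+\|^2=\kappa$. Multiplying $h(\sigma)\Pi\preceq MM^\top$ by $M^+$ on the left and its transpose on the right gives $\|M^+\Pi\|^2\le1/h(\sigma)$. Since $\sqrt w\,\theta=M^+\Sigma^{-1/2}y$,

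$$\sqrt w\,|\theta|\le\sqrt{k_2\bar k/h(\sigma)}+\sqrt{\kappa k_1\bar k}\le2\sqrt{w\bar k/r}.$$

The first term is absent if $\Pi=0$. Now (7) and Step 2 give $1\le x(1/\bar k+8/r)\le33mx/r$. ∎

To prove Theorem 1, it suffices to treat the five cases below. Fix $\sigma$, and let $\tau$ be the corresponding expression in (3) without the infimum. We may assume that $\tau$ is finite. Use the standard tuning with these rates.

| Case | $(k_1,\dots,k_m)/\epsilon$ |
|---|---|
| Simultaneous, $m=1$ | $1$ |
| Simultaneous, $m=2$ | $(1/(\sigma\tau),\ 1)$ |
| Simultaneous, $m=3$ | $(1/(\sigma\tau),\ \chi/\tau,\ 1)$ |
| Alternating, $m=1$ | $\chi/\tau$ |
| Alternating, $m=2$ | $(1/(\sigma\tau),\ \chi/\tau)$ |

The rates are ordered and at most $\epsilon$, because $1/\sigma\le\chi\le\tau$. Since $\tau$ is at least each of its summands, every entry of the minimum in (4) is at least $\epsilon^2/\tau$. Lemma 2 gives $T_m\le100m\tau/\epsilon^2$ with $m\le3$. Taking the infimum over $\sigma$ finishes the proof. ∎

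### C. Proof of Theorem 2

Choose an orthonormal basis with $\Sigma e_j=s_je_j$ and $JJ^\top e_j=s_jh_je_j$. The vectors $J^\top e_j$ with $h_j>0$ form an orthogonal eigenbasis of $H$, with eigenvalues $h_j$. Thus (1) splits into independent scalar *modes* $(s_j,h_j)$, and $h(\sigma)=\min\{h_j:s_j<\sigma\}$.

For a mode $(s,h)$, put $d_i=k_is$ and $p_i=w_ish$. If $h=0$, the mode has no generator coordinate and its eigenvalues are $1-d_i$. If $h>0$, its characteristic polynomial is

$$F(\lambda)\prod_i(\lambda+d_i),\qquad F(\lambda)=\lambda+z^\nu\sum_i\frac{p_i}{\lambda+d_i}.$$

**Lemma 3.** *Suppose that all eigenvalues of a mode satisfy $|z|\le1-r$, where $0<r\le1$. Then:*

*(a) $d_2\ge r$ if $m\ge2$, and $d_1\ge r$ if $m=1$.*

*(b) $d_1+p_1+\sum_{i\ge2}p_i/d_i\ge r/10$.*

*(c) $\sum_ip_i/d_i\ge r/80$ if $h>0$.*

*(d) $d_m\le6$. Moreover, $\sum_ip_i\le4d_m$ if $\nu=0$, and $\sum_ip_i\le4$ if $\nu=1$.*

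*Proof.* The case $h=0$ is immediate, so let $h>0$.

(a) For $m=1$, the product of the two eigenvalues is $1-d_1+(1-\nu)p_1$. It is at most $1-r$, so $d_1\ge r$.

Let $m\ge2$ and suppose that $d_2<r$. If $d_1=d_2$, then $-d_1$ is a root. Otherwise $F$ runs from $+\infty$ to $-\infty$ on $(-d_2,-d_1)$. Either way there is an eigenvalue $z>1-r$, a contradiction.

(b) Put $S=\sum_{i\ge2}p_i/d_i$ and suppose that $d_1+p_1+S<r/10$. Let

$$\Omega=\{|\lambda|<1,\ \operatorname{Re}\lambda>-r/2\},\qquad F_1=\lambda+\frac{z^\nu p_1}{\lambda+d_1}=\lambda+\nu p_1+\frac{(1-\nu d_1)p_1}{\lambda+d_1}.$$

On $\overline\Omega$, part (a) gives $|\lambda+d_i|\ge d_i/2$ for $i\ge2$, so $|F-F_1|\le4S$. On the straight part of $\partial\Omega$, we have $\operatorname{Re}F_1\le-r/2+p_1<-4S$. On the circular part, $|F_1|\ge1-2p_1/(1-d_1)>1/2>4S$.

The polynomial $(\lambda+d_1)F_1=\lambda^2+(d_1+\nu p_1)\lambda+p_1$ has both roots in $\Omega$. By Rouché's theorem, $(\lambda+d_1)F$ also has zeros there. They give eigenvalues with $|z|>1-r/2$, a contradiction.

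(c) Put $G=\sum_ip_i/d_i$. If $d_1\le r/20$, then $G\ge p_1+S\ge r/20$ by (b). Otherwise $F$ is continuous on $[-r/40,0]$ and has no zero there. Since $F(0)=G>0$, we get $0<F(-r/40)\le-r/40+2G$.

(d) Let $\Delta=\operatorname{diag}(d_i)$ and $a=(\sqrt{p_i})_i$. For $\nu=1$, the symmetric matrix $\lambda(\lambda I+\Delta)+zaa^\top$ has determinant $\lambda^{m-1}$ times the characteristic polynomial. It is therefore nonsingular for real $z\le-1$, and it is positive definite as $z\to-\infty$. At $z=-1$ we obtain $4I-2\Delta-aa^\top\succ0$, which gives both claims.

For $\nu=0$, the argument in (a) gives $m-1$ real roots $-x_i$, counted with multiplicity, with $d_i\le x_i\le d_{i+1}$. Call the other two roots $\lambda_\pm$. The roots are the eigenvalues of $\begin{pmatrix}0&-a^\top\\a&-\Delta\end{pmatrix}$, and all have modulus at most $2$. The traces of this matrix and of its square give

$$\sum_id_i=\sum_{i<m}x_i-\lambda_+-\lambda_-,\qquad\sum_id_i^2-2\sum_ip_i=\sum_{i<m}x_i^2+\lambda_+^2+\lambda_-^2 .$$

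In the first identity, use $x_i\le d_{i+1}$ for $i\le m-2$ and bound the remaining roots by $2$. This gives $d_m\le6$. Using $x_i\ge d_i$ instead, the two identities give

$$-(\lambda_++\lambda_-)\le d_m,\qquad2\sum_ip_i\le d_m^2-\lambda_+^2-\lambda_-^2 .$$

If $\lambda_\pm$ are real, their squares are nonnegative. If not, $|1+\lambda_\pm|<1$ gives $|\lambda_\pm|^2<-(\lambda_++\lambda_-)\le d_m$. In both cases $2\sum_ip_i\le d_m^2+2d_m\le8d_m$. ∎

We now prove Theorem 2. Taking $\sigma=1/\chi$ and using $\sqrt{\chi/h}\le\chi+1/h$ shows that $\tau_m\lesssim\tau_{m'}$ for $m\ge m'$. It is therefore enough to take a system with exactly $m$ discriminators and $r=1-\rho>0$, and to prove that $\tau_m\lesssim1/r$.

Apply (d) to modes with $s=1$, with $h=1$ and with $sh=L$. This gives

$$k_m\le6,\qquad W\le24L^{-\nu},\qquad\text{and}\quad W\le4k_m\ \text{ if }\nu=0.\tag{8}$$

Apply (a) to a mode with $s=1/\chi$, and (c) to a mode with $h=1/\kappa$. This gives

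$$k_{\min(2,m)}\ge r\chi,\qquad\frac W{k_1}\ge\sum_i\frac{w_i}{k_i}\ge\frac{\kappa r}{80}.\tag{9}$$

In particular $\chi\le6/r$. For $m=1$, (8) and (9) give $\kappa\lesssim1/r$ if $\nu=0$, and $L\kappa\chi\lesssim1/r^2$ if $\nu=1$. This settles $m=1$.

For $m\ge2$, set $\sigma=\max\{1/\chi,\ r/(20k_1)\}$. By (9), $\kappa/\sigma\le1600W/r^2$. Any mode with $s<\sigma$ has $d_1<r/20$. For such a mode, (b) and $s\le1\le6/k_2$ give

$$\frac r{20}\le h\Big(w_1s+\sum_{i\ge2}\frac{w_i}{k_i}\Big)\le\frac{6hW}{k_2}.$$

Hence $1/h(\sigma)\le120W/(rk_2)$, and (9) gives $\chi/h(\sigma)\le120W/r^2$. Since $W\le24L^{-\nu}$, we obtain $\tau_m\lesssim1/r$ in every case except $\nu=0$, $m=2$. In that case $W\le4k_2$, so $1/h(\sigma)\le480/r$, which is the remaining bound. ∎

### D. Proof of Theorem 3

Fix $m$ and let $N\to\infty$. In this proof, implicit constants need only be independent of $N$. For $1\le l\le m$, put

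$$r=N^{-3m-2},\qquad s_0=N^mr,\qquad\omega_l=N^lr,\qquad\delta_l=\sqrt{r/\omega_l}.$$

The problem is the direct sum of the three modes $(1,1)$, $(1,r^2)$, $(s_0,1)$ and of $m$ blocks

$$\Sigma_l=\begin{pmatrix}1/N&0\\0&s_0\end{pmatrix},\qquad J_l=\omega_l\begin{pmatrix}1&\delta_l\\\delta_l&2\end{pmatrix}^{1/2}.$$

On each block $\|H\|\le3\omega_l^2/s_0\to0$. For large $N$, the problem is therefore normalized and $L=1$. We drop the index $l$ once a block is fixed.

*Part 1: $T_{m+1}=O(1/r)$.* Use the standard tuning for $m+1$ discriminators with $k_1=\epsilon r$ and $k_{l+1}=\epsilon\omega_l/s_0$. The three modes form a problem with $\kappa=r^{-2}$, $\chi=1/s_0$ and $h(1)=1$. By Lemma 2 with $\sigma=1$, their eigenvalues satisfy $1-|z|\gtrsim r$.

Suppose that this bound fails on some block. Along a subsequence, that block then has an eigenvalue with $1-|z|\le o(r)$. We use the notation of Appendix B.

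We first show that $\bar k=o(r)$. For nonreal $z$ this is Step 1. For real $z$, we have $|y|=|(\lambda+k_1\Sigma)\psi_1|=O(r)$. Thus $|\theta|=O(r/\omega)$, and (7) gives the claim.

Since $k_i\Sigma\succeq\epsilon rI$ for $i\ge2$, these $\psi_i$ tend to zero. Hence $|u|\to1$ and $\beta\asymp\omega^2$. By (6), $|\operatorname{Im}\lambda|\asymp|\lambda|\asymp\omega$.

Let superscripts denote the two coordinates of the block. We have $\epsilon\omega|\psi_{l+1}^{(2)}|^2\le\bar k=o(\delta^2\omega)$, so

$$y^{(2)}=(\lambda+\epsilon\omega)\psi_{l+1}^{(2)}=o(\delta\omega).$$

It follows that $|\psi_i^{(2)}|\le|y^{(2)}|/|\operatorname{Im}\lambda|=o(\delta)$ for every $i$, and so $u^{(2)}=o(\delta)$. The second coordinate of $\lambda y=-z^\nu wJJ^\top u$ gives $\delta u^{(1)}+2u^{(2)}=o(\delta)$. Therefore $u\to0$, a contradiction.

*Part 2: $rT_m\to\infty$.* Suppose instead that, along a subsequence, systems with a fixed number of at most $m$ discriminators achieve $1-\rho\gtrsim r$. Apply Lemma 3 to the three modes.

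- Part (d) on $(1,1)$ gives $W=O(1)$.
- Part (a) on $(s_0,1)$ gives $k_i\gtrsim N^{-m}$ for $i\ge2$. Thus $\sum_{i\ge2}w_i/k_i=o(1/r)$.
- Parts (b) and (c) on $(1,r^2)$ then give $k_1\gtrsim r$ and $w_1/k_1\gtrsim1/r$.

Hence $w_1\asymp1$ and $k_1\asymp r$.

Pass to a further subsequence along which each $w_i$ converges and each ratio $k_is_0/\omega_l$ converges in $[0,\infty]$. For $i=1$ the ratios tend to $0$. For each $i\ge2$, the limit is finite and positive for at most one $l$. There are $m$ blocks and at most $m-1$ such indices $i$, so for some block all the limits are $0$ or $\infty$. Fix that block, and let $W_0$ be the sum of $\lim w_i$ over the indices whose ratio tends to $0$. Then $W_0\ge\lim w_1>0$.

Put $Y_s=z^\nu\omega^2\sum_iw_i/(\lambda+k_is)$. Eliminating the $\psi_i$ from the eigenvalue equations of (1), we see that a nonreal $\lambda$ gives an eigenvalue of the block whenever

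$$(\lambda+Y_{1/N})(\lambda+2Y_{s_0})-\delta^2Y_{1/N}Y_{s_0}=0.\tag{10}$$

Substitute $\lambda=\mathrm i\sqrt{w_1}\,\omega+r\zeta$, with $\zeta$ in any fixed disc. For large $N$, the left side is holomorphic in $\zeta$. The terms with $i\ge2$ contribute $O(\omega^2N^{m+1})=o(r)$ to $Y_{1/N}$. Also $k_1/N$, $r^2/\omega$ and $\omega^2$ are all $o(r)$. Uniformly in $\zeta$, we therefore have

$$Y_{1/N}=-\mathrm i\sqrt{w_1}\,\omega+r\zeta+o(r),\qquad Y_{s_0}=-\frac{\mathrm iW_0\,\omega}{\sqrt{w_1}}+o(\omega).$$

Let $a=\lim\sqrt{w_1}$. The left side of (10), divided by $r\omega$, converges locally uniformly to

$$2\mathrm i\,(a-2W_0/a)\,\zeta+W_0 .$$

Since $W_0\ge a^2$, this function is not constant, and its zero is purely imaginary. By Hurwitz's theorem, (10) has a solution with $\operatorname{Re}\lambda=o(r)$. Then $\rho\ge1-o(r)$, a contradiction. ∎

### E. Proof of Proposition 1

Recall that $w_i/k_i=\eta_0\gamma_i$. Take an admissible system with $r=1-\rho>0$. By (9),

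$$\frac{\kappa r}{80}\le(1+R)\frac{w_2}{k_2}.$$

By (8) and (9), $w_2/k_2\le4$ if $\nu=0$, and $w_2/k_2\le24/(Lr\chi)$ if $\nu=1$. Thus $1/r\gtrsim\kappa/R$ in the first case and $1/r\gtrsim\sqrt{L\kappa\chi/R}$ in the second. Together with $T_{2,R}\ge T_2$, this proves the lower bounds.

For the upper bounds, take the two-discriminator tunings of Appendix B, after adding $\kappa/R$ or $\sqrt{L\kappa\chi/R}$, respectively, to $\tau$. Replace $k_1$ by $\max\{k_1,k_2/R\}$. Then $\gamma_1/\gamma_2=k_2/k_1\in[1,R]$. The only entry of (4) that can decrease is $w/(\kappa k_1)$. If it does, its new value is $wR/(\kappa k_2)\ge\epsilon^2/\tau$. Lemma 2 gives $T_{2,R}\lesssim\tau$. Minimizing over $\sigma$ and applying Theorem 2 completes the proof. ∎
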